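# The Size of Stable Covers: Sharp Bounds and Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable cover of a preference system $(G,\prec)$ with integral edge weights $w$ is an integral feasible solution to the dual of Rothblum's linear program for the maximum-weight stable matching problem. We ask how large the entries of a minimum-cost stable cover have to be. Optimal vertices of the dual can have exponentially large entries even when $w$ is a unit vector. We prove that, nevertheless, some minimum-cost stable cover has all entries at most $4\|w\|_1$, and at most $2\|w\|_1$ if $G$ is bipartite. Both constants are best possible. It follows that a nonnegative vector violating Rothblum's inequalities by $\eta$ in total is within $\ell_\infty$-distance $4\eta$ of the fractional stable matching polytope, whatever the size of $G$. For systems with a bipartite representation, we also find a minimum-cost stable cover (with a weaker bound on its entries) by one maximum flow computation and linearly many further operations. This takes almost-linear time when the weights are polynomially bounded.

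**MSC subject classification.** Primary: 90C10, 90C27, 90C57.

**Key words.** Stable matching, stable cover, total dual integrality, error bound, maximum flow.

## 1 Introduction

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices, $m$ edges and no isolated vertex, and $\delta(v)$ is the set of edges at $v$. In a *preference system* $(G,\prec)$, every vertex $v$ ranks $\delta(v)$ by a strict linear order $\prec_v$, best edge first. An edge $e$ *dominates* $f$ if $e\preceq_v f$ at a common end $v$. We write $\varphi(e)$ for the set of edges dominating $e$ and $\psi(e)$ for the set of edges that $e$ dominates. A matching is *stable* if it meets every $\varphi(e)$. Stable matchings exist whenever $G$ is bipartite, by the theorem of Gale and Shapley [10]. In general graphs they may not exist, and Feder [8] showed that finding one of maximum weight is *NP*-hard.

The *Rothblum system* [20] consists of the inequalities
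$$x(\delta(v))\le 1\quad(v\in V),\qquad x(\varphi(e))\ge 1\quad(e\in E),\qquad x\ge 0. \tag{1.1}$$
Its solution set $FSM(G,\prec)$ is nonempty, and its integral solutions are the stable matchings [1]. For $w\in\mathbb Z^E$, let $\mathbb P(G,\prec,w)$ be the problem of maximizing $w^Tx$ over $FSM(G,\prec)$. The dual problem $\mathbb D(G,\prec,w)$ is
$$\begin{aligned}\text{Minimize}\quad & y(V)-z(E)\\ \text{subject to}\quad & y(u)+y(v)-z(\psi(uv))\ge w(uv)\quad \forall\, uv\in E,\\ & y\ge0,\ z\ge 0.\end{aligned}\tag{1.2}$$
Following Chen, Ding, Hu and Zang [5], we call an integral feasible solution of (1.2) a *stable cover*, and $y(V)-z(E)$ its *cost*. System (1.1) is *totally dual integral* (TDI) if (1.2) has an integral optimal solution for every $w\in\mathbb Z^E$.

**Theorem 1.1 (Király–Pap [14])** *If $G$ is bipartite, then (1.1) is TDI.*

The *representation* of $(G,\prec)$ is the subsystem $(H,\prec)$ that survives the first phase of Irving's algorithm (see [5, 12]). It can be computed in $O(m)$ time. We need only the following facts about it, which are Theorems 1.5 and 1.7 and Lemmas 2.2(i) and 2.4(ii) of [5].

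**Theorem 1.2 (Chen–Ding–Hu–Zang [5])** *Let $(G,\prec)$ be a preference system with representation $(H,\prec)$, and let $w\in\mathbb Z^E$.*

- (i) *System (1.1) is TDI if and only if $FSM(G,\prec)$ is integral, if and only if $H$ is bipartite. In this case $\mathbb P$ and $\mathbb D$ can be solved in integers in $O(m^2\log m)$ time.*
- (ii) *Both $\mathbb P$ and $\mathbb D$ always have half-integral optimal solutions, which can be found in $O(m^2\log m)$ time.*
- (iii) *$G$ and $H$ have the same stable matchings, and every point of $FSM(G,\prec)$ vanishes outside $E(H)$.*

Later work has gone in several directions. Farczadi and Guričanová [7] and Cheng and Rosenbaum [6] solved the maximum-weight problem on wider classes of instances. Barbato and Lancini [2] strengthened Theorem 1.1 to box-total dual integrality, and Xiao [22] determined when (1.1) is TDI on every subgraph.

This paper asks *how large a minimum-cost stable cover has to be*. For ordinary bipartite matching, no dual variable needs to exceed $\|w\|_\infty$. The objective in (1.2), however, is a difference, so a cheap cover can have huge entries. We have found no bound on these entries in the literature, and Cramer's rule gives only an exponential one.

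A *prefix* at $v$ is a nonempty initial segment of $\delta(v)$ under $\prec_v$. Prefixes at different vertices are regarded as distinct. With $\chi^P$ denoting the incidence vector of a prefix $P$, set
$$\|w\|_\prec=\min\Big\{\sum_P|c_P| \;:\; w=\sum_P c_P\chi^P,\ c_P\in\mathbb Z\Big\}.$$
Every unit vector is either some $\chi^P$ or a difference of two such vectors, so $\|w\|_\prec\le 2\|w\|_1$. Call a nonnegative pair $(y,z)$ *$k$-bounded* if
$$y(v)\le k,\qquad z(e)\le k,\qquad z(\delta(v))\le 2k\qquad\text{for all } v\in V,\ e\in E.$$
Finally, put $\kappa=1$ if $G$ is bipartite and $\kappa=2$ otherwise. Our main result needs no assumption on the representation.

**Theorem 1.3** *Every preference system $(G,\prec)$ with weights $w\in\mathbb Z^E$ has a $\kappa\|w\|_\prec$-bounded minimum-cost stable cover. Moreover, $\mathbb D(G,\prec,w)$ has a $\kappa\|w\|_\prec$-bounded half-integral optimal solution. In particular, all entries of these solutions are at most $2\kappa\|w\|_1$.*

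By duality, this says that an almost stable fractional matching is close to an exactly stable one. For $x\in\mathbb R^E_+$, let
$$\eta(x)=\sum_{v\in V}\max\{0,\,x(\delta(v))-1\}+\sum_{e\in E}\max\{0,\,1-x(\varphi(e))\}$$
be its total violation, and let
$$\operatorname{dist}(x)=\min_{x^*\in FSM(G,\prec)}\ \max_P\,|x(P)-x^*(P)|,$$
where $P$ ranges over all prefixes. The $\ell_\infty$-distance from $x$ to $FSM(G,\prec)$ is at most $2\operatorname{dist}(x)$.

**Theorem 1.4** *Let $(G,\prec)$ be a preference system and let $x\in\mathbb R^E_+$.*

- (i) *We have $\operatorname{dist}(x)\le\kappa\,\eta(x)$.*
- (ii) *If $\varepsilon\ge0$, $x(\delta(v))\le1$ for all $v$, and $x(\varphi(e))\ge1-\varepsilon$ for all $e$, then $\operatorname{dist}(x)\le\kappa n\varepsilon$.*

The next theorem shows that these bounds are sharp, and that the bound of Theorem 1.3 fails for arbitrary optimal vertices.

**Theorem 1.5** *The following statements hold.*

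- (i) *For each $\kappa\in\{1,2\}$, there are a system with this value of $\kappa$ and a bipartite representation, and weights with $\|w\|_1=1$, such that every optimal solution of $\mathbb D$ has an entry at least $2\kappa$. In the same system, some $x$ with $\eta(x)>0$ attains equality in Theorem 1.4(i).*
- (ii) *Let $k\ge d$ be positive multiples of $4$. There are a bipartite system with $n=2k$ and $m=kd$, and weights $w\in\{0,1\}^E$, such that every feasible solution of $\mathbb D$ costing at most $5/4$ times the optimum has $z(E)\ge mn/64$ and $\max_v y(v)\ge m/64$. In this system, Theorem 1.4(ii) is tight up to a factor $16$ for $\varepsilon=4/m$.*
- (iii) *For every $k\ge1$, there are a bipartite system with $4k+2$ edges and a unit vector $w$ such that an optimal vertex of $\mathbb D$ has the Fibonacci number $F_{k+2}$ as an entry.*

Our method also speeds up the algorithms of Theorem 1.2.

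**Theorem 1.6** *Let $(G,\prec)$ have a bipartite representation and let $0\ne w\in\mathbb Z^E$. After one maximum flow computation, in a network with $O(m)$ nodes and arcs and integral capacities $O(\|w\|_1)$, one can find a maximum-weight stable matching together with*

- (i) *a minimum-cost stable cover with entries $O(m\|w\|_1)$, using $O(m)$ other operations; or*
- (ii) *a minimum-cost stable cover with entries at most $2\kappa\|w\|_1$, using $O(m^2)$ other operations.*

*For arbitrary preference systems, the same holds for half-integral optimal solutions of $\mathbb P$ and $\mathbb D$.*

We add three remarks. First, Theorem 1.4(i) gives the best constant in Hoffman's error bound [13] for nonnegative vectors, over all systems of the form (1.1). If $x$ describes a lottery over matchings, then $x(P)$ is the probability that an agent receives one of its $|P|$ best choices. So in a bipartite market, some lottery over stable matchings reproduces all these probabilities to within $\eta(x)$. Other notions of approximate stability, based on counting blocking pairs or on cardinal utilities, are studied in [17] and [4].

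Second, the algorithm in [5] spends $O(nm)$ time outside its flow computation (see Lemma 3.4 there), and Theorem 1.6(i) removes this bottleneck. With the flow algorithm of [3], our running time is $m^{1+o(1)}$ for polynomially bounded weights. With Orlin's algorithm [16], both parts take $O(m^2)$ operations for arbitrary weights.

Third, several of our tools are old. Prefix sums underlie the rounding method of Teo and Sethuraman [21]. Descriptions of stable matchings by implications or by cuts appear in [8, 9, 12], and Xiao [22] uses a graph on prefixes to construct dual solutions. Shortening one list and rerunning the proposal algorithm goes back to McVitie and Wilson [15], and the double cover to Abeledo and Rothblum [1]. Repairing a dual solution by a multiple of a zero-cost one is the idea of Lemma 3.3 in [5]. The new step is Lemma 2.4: *every* valid implication between two prefixes, however long the chain of reasons behind it, has a dual proof of bounded size, read off from tentative matchings of the proposal algorithm.

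## 2 Preliminaries

We regard
$$\sigma_v=1-x(\delta(v)),\qquad \sigma_e=x(\varphi(e))-1,\qquad x(e)$$
as affine functions of $x$ and call them *slacks*. For affine functions $g$ and $h$, write $g\unrhd h$ if all coefficients of $g-h$, including the constant term, are nonnegative. A *certificate* of $g$ is a pair $(y,z)\in\mathbb Z_+^V\times\mathbb Z_+^E$ with
$$g\unrhd\sum_v y(v)\sigma_v+\sum_e z(e)\sigma_e .$$
Certificates can be added, and their bounds add. For every pair $(y,z)$ we have
$$y(V)-z(E)-w^Tx=\sum_v y(v)\sigma_v+\sum_e z(e)\sigma_e+\sum_{uv\in E}\big[y(u)+y(v)-z(\psi(uv))-w(uv)\big]x(uv).\tag{2.1}$$
Hence the certificates of $t-w^Tx$ are exactly the stable covers of cost at most $t$. Also, every feasible solution of $\mathbb D$ satisfies
$$y(V)-z(E)-w^Tx\ \ge\ \sum_v y(v)\sigma_v(x)+\sum_e z(e)\sigma_e(x)\qquad\text{for all }x\ge0.\tag{2.2}$$

Until the last paragraph of this section, $G$ is bipartite with sides $A$ (men) and $B$ (women), and an edge written $ab$ has $a\in A$. We identify matchings with their incidence vectors. An edge is *stable* if it lies in some stable matching, and $E_s$ is the set of stable edges. We use the following classical facts. The sequence in (ii) is obtained by eliminating the rotations one at a time.

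**Theorem 2.1 (see Gusfield [11], Gusfield–Irving [12])** *Let $(G,\prec)$ be a bipartite preference system.*

- (i) *All stable matchings cover the same vertices.*
- (ii) *In $O(m)$ time one can compute, by successive differences, stable matchings $M_0,\dots,M_r$ with $r\le m$ and union $E_s$, such that $M_0$ is man-optimal, $M_r$ is woman-optimal, and men move only down their lists. If $ab$ lies strictly between the edges of $a$ in $M_i$ and $M_{i+1}$, then $b$ prefers her edge in $M_i$ to $ab$.*

For $e\in\delta(v)$, put
$$P(v,e)=\{f:f\preceq_v e\},\qquad P^-(v,e)=\{f:f\prec_v e\},\qquad T(v,e)=\{f:e\prec_v f\}.$$
For $e=ab$, the set $\varphi(e)$ is the disjoint union of $P^-(a,e)$ and $P(b,e)$. Therefore
$$\sigma_e+\sigma_b=x(P^-(a,e))-x(T(b,e)).\tag{2.3}$$
For a matching $N$, let $S(N)=\bigcup_{ab\in N}P^-(a,ab)$ and $T(N)=\bigcup_{ab\in N}T(b,ab)$. Both unions are disjoint, so
$$\rho_N:=\sum_{ab\in N}(\sigma_{ab}+\sigma_b)=x(S(N))-x(T(N)).\tag{2.4}$$
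The last assertion of the next lemma is due to Roth, Rothblum and Vande Vate [19].

**Lemma 2.2** *If $S(N)\subseteq T(N)$, then $\rho_N+x(T(N)-S(N))$ is the zero function. This applies to every stable matching $N$. In particular, $\sigma_{ab}$ and $\sigma_b$ vanish on $FSM(G,\prec)$ for every $ab\in E_s$.*

**Proof.** The first assertion is (2.4). If $N$ is stable, an edge of $S(N)$ is not dominated by $N$ at its man, so it lies in $T(N)$. Finally, slacks are nonnegative on $FSM(G,\prec)$, so slacks with zero sum vanish there. ∎

Let $D$ be a final segment, possibly empty, of one woman's list. The *$D$-run* is the proposal algorithm of [10] with the edges of $D$ forbidden. In each step, a free man proposes along his best untried edge. A proposal in $D$ is rejected at once. Otherwise the woman holds the best proposal outside $D$ that she has received, and rejects the other one, if any. The run ends with a stable matching $M^D$ of $G-D$, and $M^\emptyset=M_0$.

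Let $N$ be the matching held at any moment between steps. Then
$$\text{all edges of $S(N)$ have been rejected, and all rejected edges lie in $D\cup T(N)$.}\tag{2.5}$$
Indeed, men propose in order of preference, and the edge held by a woman can only improve.

The *level* of a prefix $P$ is the function $p_P=x(P)$ if $P$ is at a man, and $p_P=1-x(P)$ if $P$ is at a woman. The constants $0$ and $1$ also count as levels. They correspond to the empty initial segment at a man and at a woman, respectively. Write $p_{v,e}$ and $p^-_{v,e}$ for the levels of $P(v,e)$ and $P^-(v,e)$. Every slack is a difference of two levels: for $e=ab$,
$$\begin{aligned}x(e)&=p_{a,e}-p^-_{a,e}=p^-_{b,e}-p_{b,e},&\qquad \sigma_a&=1-p_{\delta(a)},\\ \sigma_e&=p_{a,e}-p^-_{b,e}=p^-_{a,e}-p_{b,e},&\qquad \sigma_b&=p_{\delta(b)}-0.\end{aligned}\tag{2.6}$$
On matchings, levels take only the values $0$ and $1$. We write $p\Rightarrow q$ if $p(M)\le q(M)$ for every stable matching $M$.

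**Lemma 2.3** *If $p$ is a nonconstant level with $p(M^D)=0$, then $x(D)-p$ has a $1$-bounded certificate.*

**Proof.** Consider a moment of the $D$-run at which a man $a$ is free. Let $N$ be the current matching, and let $R$ be the set of edges at $a$ rejected so far. By (2.5), $R$ and $S(N)$ are disjoint subsets of $D\cup T(N)$. So (2.4) gives
$$x(D)-x(R)\unrhd\rho_N.\tag{2.7}$$

*Case 1: $p=x(P)$ with $P$ at a man $a$.* Since $M^D$ misses $P$, all edges of $P$ are eventually rejected. Just after the last of them is rejected, $a$ is free and $R=P$. Thus $x(D)-p\unrhd\rho_N$.

*Case 2: $p=1-x(P)$ with $P$ at a woman $b$.* Now $M^D$ contains an edge $e=ab\in P$. Just before $a$ proposes along $e$, he is free and $R=P^-(a,e)$. We have
$$-p\ \unrhd\ x(P(b,e))-1=\sigma_e-x(R),$$
so $x(D)-p\unrhd\rho_N+\sigma_e$ by (2.7).

In both cases $N$ is a matching, and in Case 2 we have $e\notin N$. Hence the certificate is $1$-bounded. ∎

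**Lemma 2.4** *Suppose $p\Rightarrow q$, and let $k\in\{0,1,2\}$ be the number of nonconstant entries of the pair $(p,q)$. Then $q-p$ has a $k$-bounded certificate. Given $E_s$, it can be found in $O(m)$ time.*

**Proof.** Suppose first that $p$ vanishes on all stable matchings, and write $q-p=q+(-p)$. A constant summand is nonnegative, so it has the zero certificate. A nonconstant $q$ satisfies $q\unrhd0$ or $q\unrhd\sigma_b$ for some woman $b$. If $p$ is nonconstant, then $-p$ has a $1$-bounded certificate by Lemma 2.3 with $D=\emptyset$. This settles the first case.

Next, suppose that $q$ equals $1$ on all stable matchings. Exchanging the roles of $A$ and $B$ replaces each level by its complement, and $q-p=(1-p)-(1-q)$. So the first case applies.

In the remaining case, $p$ and $q$ each take both values on stable matchings, and $k=2$. We claim that

(1) there are a woman $b$ and a final segment $D$ of her list such that $q-x(D)$ has a $1$-bounded certificate, and $q=1-x(\delta(b)-D)$ on all stable matchings.

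If $q=1-x(Q)$ with $Q$ at a woman $b$, take $D=\delta(b)-Q$. Then $q-x(D)=\sigma_b$. Otherwise $q=x(Q)$ with $Q$ at a man $a$. Since $q$ takes the value $1$, the prefix $Q$ contains a stable edge. Let $e=ab$ be the last one, and take $D=\delta(b)-P^-(b,e)$. Then
$$q=\big[1-x(\delta(b)-D)\big]+\sigma_e+x(Q-P(a,e)).$$
The last two terms vanish on stable matchings, by Lemma 2.2 and the choice of $e$. The bracket equals $\sigma_b+x(D)$, so $q-x(D)\unrhd\sigma_b+\sigma_e$. This proves (1).

Choose a stable matching $M$ with $q(M)=0$. By (1), it covers $b$ by an edge outside $D$, so it is also a stable matching of $G-D$. By Theorem 2.1(i) applied to $G-D$, the matching $M^D$ covers $b$ as well. Its edge at $b$ dominates all of $D$, so $M^D$ is stable in $G$. Now (1) gives $q(M^D)=0$, and hence $p(M^D)=0$. By (1) and Lemma 2.3,
$$q-p=(q-x(D))+(x(D)-p)$$
has a $2$-bounded certificate.

By Theorem 2.1(i), the values of a level on stable matchings can be read from the stable edges at its vertex. The rest of the construction takes one run of the proposal algorithm. ∎

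The next lemma is needed only for Theorem 1.6. Let
$$I=\{\sigma_e:e\in E_s\}\cup\{x(e):e\notin E_s\},\qquad g_0=-\sum_{g\in I}g.$$

**Lemma 2.5** *A certificate $(y_0,z_0)$ of $g_0$ with entries $O(m)$ can be found in $O(m)$ time.*

**Proof.** Consider three sequences of matchings: those held during the $\emptyset$-run; those held during the $\emptyset$-run with $A$ and $B$ exchanged; and $M_0,\dots,M_r$. By (2.5), Lemma 2.2 applies to all of them, with the sides exchanged for the second sequence. Adding the resulting $O(m)$ identities expresses the zero function as a nonnegative integral combination of slacks, with coefficients $O(m)$. It suffices to show that every member of $I$ occurs in it, since subtracting one copy of each then gives a certificate of $g_0$.

If $e\in E_s$, then $e$ lies in some $M_i$, so $\sigma_e$ occurs. Let $e=ab\notin E_s$. If $e$ is rejected in the first run, then just afterwards $a$ is free and $e\in T(N)-S(N)$, so $x(e)$ occurs. The same argument applies to the second run.

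If $e$ is rejected in neither run, then $a$ prefers his edge in $M_0$ to $e$, and $b$ prefers her edge in $M_r$ to $e$. Thus $e\notin S(M_0)$ and $e\in T(M_r)$. If $e\notin S(M_r)$, we are done. Otherwise $e\in S(M_{i+1})-S(M_i)$ for some $i$, and Theorem 2.1(ii) gives $e\in T(M_i)-S(M_i)$.

In each sequence, the matchings containing a given edge are consecutive. So the coefficients of all $\sigma_e$ and $\sigma_v$ are obtained in $O(m)$ time by recording when each edge enters and leaves. ∎

Now let $G$ be arbitrary. Its *double cover* $G'$ has a man $\bar v$ and a woman $\hat v$ for each $v\in V$, and edges $\bar u\hat v$ and $\bar v\hat u$ for each $uv\in E$. Both copies of $v$ inherit the order $\prec_v$. Exchanging $\bar v$ and $\hat v$ for all $v$ is an automorphism of this preference system, which we call the *mirror*. To *fold* a function of $x'\in\mathbb R^{E(G')}$ is to substitute $x'(\bar u\hat v)=x'(\bar v\hat u)=x(uv)$. Folding preserves $\unrhd$ and sends the two copies of each slack to that slack of $G$. Adding the entries at the two copies of each vertex and edge therefore shows that
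$$\text{if $g'$ has a $k$-bounded certificate in $G'$, then its fold has a $2k$-bounded certificate in $G$.}\tag{2.8}$$
Also, if $x'$ is a stable matching of $G'$, then its *average* $x(uv)=\frac12\big(x'(\bar u\hat v)+x'(\bar v\hat u)\big)$ lies in $FSM(G,\prec)$.

## 3 Proofs of Theorems

To prove Theorem 1.3, we rewrite an arbitrary stable cover as a sum of implications, merge implications until no cancellation is left, and apply Lemma 2.4 to those that remain.

**Lemma 3.1** *Let $(G,\prec)$ be a preference system, and let $w=\sum_Pc_P\chi^P$ with $c$ integral. If there is a stable cover of cost $t$, then there is a $\kappa\|c\|_1$-bounded stable cover of cost at most $t$.*

**Proof.** We first obtain the bound $2\|c\|_1$ for arbitrary $G$.

Take an independent indeterminate $X_P$ for each prefix $P$ of $G$, and put $X_\emptyset=0$. A *literal* is one of $X_P$, $1-X_P$, $0$, $1$. We *lift* literals to levels of $G'$ as follows. The literal $X_P$ lifts to the level of the copy of $P$ at a man, $1-X_P$ lifts to the level of the copy of $P$ at a woman, and constants lift to themselves. Lifting and then folding amounts to the substitution $X_P=x(P)$.

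Write $\ell\Rightarrow\ell'$ if this relation holds between the lifts. The relation is transitive, and the mirror shows that

(1) $\ell\Rightarrow\ell'$ if and only if $1-\ell'\Rightarrow1-\ell$.

Let $\mathcal M$ be the set of finite sums of *terms* $\ell'-\ell$ with $\ell\Rightarrow\ell'$. For an edge $e$ with ends $u$ and $v$, taken in either order, define
$$\Delta_{u,e}=X_{P(u,e)}-X_{P^-(u,e)},\qquad \Theta_{u,e}=X_{P(u,e)}-\big(1-X_{P^-(v,e)}\big).$$
By (2.6), the differences $\Delta_{u,e}$, $\Theta_{u,e}$ and $1-X_{\delta(u)}$ lift to the slacks $x'(\bar u\hat v)$, $\sigma_{\bar u\hat v}$ and $\sigma_{\bar u}$. So they belong to $\mathcal M$. Next we show that

(2) the form $r_e=\Delta_{u,e}-\Delta_{v,e}=\Theta_{u,e}-\Theta_{v,e}$ and its negative belong to $\mathcal M$.

The edges $\bar u\hat v$ and $\bar v\hat u$ are mirror images, so either both are stable in $G'$ or neither is. If neither is, then $-\Delta_{u,e},-\Delta_{v,e}\in\mathcal M$. If both are, then $-\Theta_{u,e},-\Theta_{v,e}\in\mathcal M$ by Lemma 2.2. In either case (2) follows.

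(3) The form $F=t-\sum_Pc_PX_P$ belongs to $\mathcal M$.

By (2.1), the given cover expresses $t-w^Tx$ as a nonnegative integral combination of slacks. In this combination, replace $\sigma_v$, $\sigma_e$ and $x(e)$ by $1-X_{\delta(v)}$, $\Theta_{u,e}$ and $\Delta_{u,e}$, where $u$ is any end of $e$. We obtain a form $F_1\in\mathcal M$ such that $F-F_1$ vanishes identically under the substitution $X_P=x(P)$. In particular, $F-F_1$ has no constant term.

The $2m$ forms $\Delta_{u,e}$ are a $\mathbb Z$-basis of the integral linear forms in the $X_P$, and the substitution sends $\Delta_{u,e}$ to $x(e)$. Hence, for each $e=uv$, the coefficients of $\Delta_{u,e}$ and $\Delta_{v,e}$ in $F-F_1$ sum to zero. So $F-F_1$ is an integral combination of the $r_e$, and (3) follows from (2).

Now write $F=\sum_{i}(\ell_i'-\ell_i)$, with $\ell_i\Rightarrow\ell_i'$, using as few terms as possible. Then

(4) no indeterminate occurs in this sum with both signs.

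If $X_P$ has both signs within one term, that term is zero and can be dropped. Suppose it has opposite signs in two different terms. The two pairs in (1) have the same difference, so we may assume that these terms come from $\ell\Rightarrow X_P$ and $X_P\Rightarrow\ell'$. By transitivity they can be replaced by the single term $\ell'-\ell$. Both cases contradict minimality, so (4) holds.

By (4), the sum contains exactly $\|c\|_1$ occurrences of nonconstant literals. Lift every term and apply Lemma 2.4. The sum of the lifted terms has a $\|c\|_1$-bounded certificate in $G'$, and its fold is $t-w^Tx$. By (2.8), there is a $2\|c\|_1$-bounded stable cover of cost at most $t$.

Finally, let $G$ be bipartite with sides $A$ and $B$. We repeat the argument with fewer literals. Besides $0$ and $1$, admit only $X_P$ for $P$ at a man and $1-X_P$ for $P$ at a woman, and lift each of them to the level $p_P$ of $G$ itself. By (2.6), each of $\Delta_{u,e}$, $\Theta_{u,e}$ and $1-X_{\delta(u)}$ is a difference of two admitted literals, and these differences lift to $x(e)$, $\sigma_e$ and $\sigma_u$. So (2) holds, by distinguishing whether $e$ is stable in $G$, and (3) follows as before. Each indeterminate now lies in only one literal, so (4) needs only transitivity. No folding takes place, and the resulting cover is $\|c\|_1$-bounded. ∎

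**Proof of Theorem 1.3.** Stable covers exist, as we may take $z=0$ and $y$ large. Their costs are bounded below because $FSM(G,\prec)\ne\emptyset$. Applying Lemma 3.1 to a minimum-cost cover proves the first assertion.

By Theorem 1.2(ii), a minimum-cost stable cover for $2w$ is optimal for $\mathbb D(G,\prec,2w)$. Since $\|2w\|_\prec\le2\|w\|_\prec$, the second assertion follows by applying the first to $2w$ and halving. ∎

**Proof of Theorem 1.4.** Suppose $\operatorname{dist}(x)>\theta\ge0$. Then the cube of radius $\theta$ around $(x(P))_P$ is disjoint from the polytope $\{(x^*(P))_P:x^*\in FSM(G,\prec)\}$. The two can be strictly separated by a rational, and hence by an integral, vector $c$. For $w=\sum_Pc_P\chi^P$, this means that
$$\max\{w^Tx^*:x^*\in FSM(G,\prec)\}-w^Tx<-\theta\|c\|_1.\tag{3.1}$$
By Theorem 1.3, $\mathbb D(G,\prec,w)$ has a $\kappa\|c\|_1$-bounded optimal solution $(y,z)$. By (2.2), the left side of (3.1) is at least $-\kappa\|c\|_1\eta(x)$. So (3.1) is impossible for $\theta=\kappa\eta(x)$, which proves (i).

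Under the hypotheses of (ii), the left side of (3.1) is at least $-\varepsilon z(E)$, and
$$z(E)=\tfrac12\sum_vz(\delta(v))\le\kappa n\|c\|_1.$$
So (3.1) is impossible for $\theta=\kappa n\varepsilon$. ∎

**Proof of Theorem 1.5.** (i) Consider the following two systems, with neighbors listed best first.

| vertex | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\kappa=1$ | 2, 3 | 1, 4 | 1, 4 | 2, 3 | – | – |
| $\kappa=2$ | 2, 3 | 1, 3 | 1, 2, 4 | 5, 3, 6 | 6, 4 | 4, 5 |

In both, (1.1) forces $x(12)=1$, so $x$ vanishes on the other edges at $1$ and $2$. In the first system this gives $x(34)=1$. In the second it gives $x(34)+x(45)\ge1$, so $x(46)=0$. The constraint for $56$ then gives $x(56)=1$, whence $x(45)=0$ and $x(34)=1$. Thus each polytope is a single integral point, and both representations are bipartite by Theorem 1.2(i).

Define $x(34)=0$ and
$$\begin{aligned}&x(12)=x(13)=x(24)=\tfrac12&&(\kappa=1),\\ &x(12)=\tfrac34,\quad x(13)=x(23)=\tfrac14,\quad x(45)=x(46)=x(56)=\tfrac12&&(\kappa=2).\end{aligned}$$
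The only negative slack at $x$ is $\sigma_{12}(x)=-1/(2\kappa)$. Let $w(34)=-1$ and $w=0$ elsewhere, so that the optimum is $-1$. For an optimal $(y,z)$, inequality (2.2) gives $-1\ge-z(12)/(2\kappa)$, that is, $z(12)\ge2\kappa$. Moreover, $x$ differs by $1$ from the unique feasible point on the edge $34$. So $\operatorname{dist}(x)\ge\frac12=\kappa\eta(x)$.

(ii) Take men $a_i$ and women $b_i$ for $i\in\mathbb Z/k\mathbb Z$, and edges $e_{i,j}=a_{i-j}b_i$ for $0\le j<d$. Call $j$ the *index* of $e_{i,j}$. Men prefer smaller indices and women prefer larger ones. The edges of index $j$ form a stable matching $N_j$. We claim that

(1) every $x^*\in FSM(G,\prec)$ is constant on each $N_j$.

Let $\alpha_{i,j}$ and $\beta_{i,j}$ be the sums of $x^*$ over the edges of index less than $j$ at $a_i$ and at $b_i$, respectively. All edges are stable, so Lemma 2.2 and (2.3) give $\alpha_{i-j,j}=\beta_{i,j}$ for $0\le j<d$. Adding $x^*(e_{i,j})$ gives $\alpha_{i-j,j+1}=\beta_{i,j+1}$. Hence $\alpha_{i-j+1,j}=\beta_{i,j}=\alpha_{i-j,j}$ for $1\le j<d$. Also $\alpha_{i,0}=0$, and $\alpha_{i,d}=\beta_{i+d-1,d}=1$ by Lemma 2.2. So $\alpha_{i,j}$ does not depend on $i$, which proves (1).

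Define $h(i)=(k-|4i+2-2k|)/m$ for $0\le i<k$, and extend $h$ periodically. It takes each of the values $\pm2/m,\pm6/m,\dots,\pm(k-2)/m$ twice per period, and $|h(i)-h(i-1)|\le4/m$. Define $x\ge0$ by the first row of the following table.

| $j \bmod 4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $x(e_{i,j})-1/d$ | $h(i)$ | $-h(i-1)$ | $-h(i)$ | $h(i-1)$ |
| $x(P^-(a_{i-j},e_{i,j}))-j/d$ | $0$ | $h(i-1)$ | $0$ | $-h(i-1)$ |
| $x(T(b_i,e_{i,j}))-j/d$ | $0$ | $h(i)$ | $h(i)-h(i-1)$ | $-h(i-1)$ |

The perturbations cancel in consecutive pairs along each man's list, and in consecutive quadruples along each woman's list. This gives the other two rows, and shows that $x(\delta(v))=1$ for all $v$. By (2.3), $\sigma_e(x)\ge-4/m$ for all $e$.

Let $w(e)=1$ if $x(e)>1/d$, and $w(e)=0$ otherwise. Each $N_j$ has $k/2$ edges of weight $1$, and $x$ averages $3/(2d)$ on them. So $w^Tx=3k/4$, while the optimum is $k/2$ by (1). If $(y,z)$ is feasible with cost at most $5k/8$, then (2.2) gives
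$$\frac{5k}8-\frac{3k}4\ge-\frac4m\,z(E).$$
Hence $z(E)\ge mk/32=mn/64$. The cost is positive, so $y(V)\ge z(E)$, and some $y(v)$ is at least $m/64$.

Finally, each $\{e_{i,0}\}$ is a prefix. By (1), $\operatorname{dist}(x)\ge(k-2)/m\ge n\varepsilon/16$ for $\varepsilon=4/m$.

(iii) Take men $a_i,a_i'$ and women $b_i$ for $0\le i\le k$. Both $a_i$ and $a_i'$ have the list $b_{i-1},b_i$, and $b_i$ has the list $a_i,a'_{i+1},a'_i,a_{i+1}$. Vertices whose subscripts are out of range are omitted. Let $w$ be the unit vector of $a_0'b_0$. With $F_0=0$ and $F_1=1$, set
$$z(a_i'b_i)=F_i,\qquad z(a_ib_i)=F_{i+1},\qquad y(b_i)=F_{i+2},$$
and let all other entries be zero. Since $y(b)=z(\delta(b))$, the left side of the constraint in (1.2) for an edge $e=ab$ is $z(P^-(b,e))-z(T(a,e))$. Its values on $a_ib_i$, $a'_{i+1}b_i$, $a'_ib_i$ and $a_{i+1}b_i$ are, respectively,
$$0,\qquad F_{i+1}-F_{i+1},\qquad F_{i+1},\qquad F_{i+1}+F_i-F_{i+2}.$$
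So $(y,z)$ is feasible. Its cost is $0$, which is the weight of the stable matching $\{a_ib_i:0\le i\le k\}$. Hence it is optimal.

The zero entries and the tight constraints determine $(y,z)$. Indeed, the constraints for the edges $a_ib_i$ give $y(b_i)=z(\delta(b_i))$. The constraint for $a_0'b_0$ gives $z(a_0b_0)=1$. Those for $a'_{i+1}b_i$ and $a_{i+1}b_i$ then give the remaining entries recursively. Thus $(y,z)$ is a vertex. ∎

We turn to the algorithm, and first let $G$ be bipartite. Define a digraph $\Gamma$ whose nodes are the levels. For each expression $g=q-p$ of a slack in (2.6), include a *forward arc* $(p,q)$ labeled $g$. If $g\in I$, also include a *backward arc* $(q,p)$ labeled $g$. Thus $\Gamma$ has $O(m)$ nodes and arcs. By Lemma 2.2, every arc $(p,q)$ satisfies $p\Rightarrow q$. The network below is Picard's closure network [18] for $\Gamma$.

---

**Algorithm 3.2** FOR A MINIMUM-COST STABLE COVER

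**Input:** A bipartite preference system $(G,\prec)$ and a nonzero $w\in\mathbb Z^E$.

**Output:** A maximum-weight stable matching $M$ and a minimum-cost stable cover $(y,z)$.

1. Compute $E_s$, $\Gamma$, and the certificate $(y_0,z_0)$ of Lemma 2.5.
2. For each $e=ab$, set $c_{P(a,e)}=w(e)-w(e^+)$, where $e^+$ follows $e$ on the list of $a$, and $w(e^+)=0$ if $e$ is last. Set $c_P=0$ for prefixes at women, and set $L=\|c\|_1+1$.
3. Add a source $s$ and a sink $s'$ to $\Gamma$. Add an arc $(s,p_P)$ if $c_P>0$ and an arc $(p_P,s')$ if $c_P<0$, each of capacity $|c_P|$. Give capacity $L$ to two further arcs $(s,1)$ and $(0,s')$, and to all arcs of $\Gamma$.
4. Find an integral maximum flow $f$ and a minimum cut. Let $M$ be the matching whose levels of value $1$ are those on the source side.
5. Let $\gamma_P$ be the unused capacity of the arc added for $P$ in line 3. For each slack $g$, let $\mu(g)$ be the flow on its forward arcs minus the flow on its backward arcs.
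6. Output $M$ and
$$y(v)=\mu(\sigma_v)+\sum_{P\text{ at }v,\ c_P>0}\gamma_P+2L\,y_0(v),\qquad z(e)=\mu(\sigma_e)+2L\,\chi^{E_s}(e)+2L\,z_0(e).$$

---

**Lemma 3.3** *Algorithm 3.2 is correct, and Theorem 1.6(i) and (ii) hold when $G$ is bipartite.*

**Proof.** By line 2, $w^Tx=\sum_Pc_Pp_P$ and $\|c\|_1\le2\|w\|_1$. Call a set $U$ of levels *closed* if $1\in U$, $0\notin U$, and no arc of $\Gamma$ leaves $U$. We claim that

(1) the closed sets are exactly the sets $\{p:p(M)=1\}$, where $M$ is a stable matching.

Such sets are clearly closed. Conversely, let $\lambda$ be the indicator function of a closed set. For $e=ab$, define
$$x(e)=\lambda(p_{a,e})-\lambda(p^-_{a,e})=\lambda(p^-_{b,e})-\lambda(p_{b,e}).$$
The two differences agree, because $\lambda$ is equal on nodes joined by arcs in both directions. If $e\notin E_s$, both differences are zero. If $e\in E_s$, then $\lambda(p_{a,e})=\lambda(p^-_{b,e})$ and $\lambda(p^-_{a,e})=\lambda(p_{b,e})$. Summing along the lists gives $p(x)=\lambda(p)$ for every level $p$. The forward arcs now show that all slacks are nonnegative at the integral vector $x$. This proves (1).

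Let $c^+$ be the sum of the positive $c_P$. The cuts of capacity less than $L$ correspond to the closed sets, and the cut belonging to a stable matching $N$ has capacity $c^+-w(N)$. So $M$ is a maximum-weight stable matching, and $f$ has value $c^+-w(M)$. Flow conservation then gives the following identity of affine functions:
$$w(M)-w^Tx=\sum_{(p,q)\in\Gamma}f(p,q)\,(q-p)+\sum_{c_P>0}\gamma_P(1-p_P)+\sum_{c_P<0}\gamma_P\,p_P.\tag{3.2}$$
Indeed, on the right side $p_P$ has total coefficient $-c_P$, and the level $1$ has coefficient $\sum_{c_P>0}\gamma_P-f(s,1)=w(M)$.

The first sum in (3.2) equals $\sum_g\mu(g)g$. Here $\mu(g)\ge0$ for $g\notin I$, and $\mu(g)\ge-2L$ for $g\in I$. Add the zero function $2L\big(g_0+\sum_{g\in I}g\big)$ to the right side. For $P$ at a man $a$, we have $1-p_P\unrhd\sigma_a$ and $p_P\unrhd0$. So the pair in line 6 is a certificate of $w(M)-w^Tx$. By weak duality, it is a minimum-cost stable cover. Its entries are $O(mL)$, and all work other than finding $f$ takes $O(m)$ operations. This proves (i).

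For (ii), decompose $f$ in $O(m^2)$ operations into $O(m)$ paths and cycles with integral multiplicities. Cycles contribute nothing to the first sum in (3.2). A path $s,p,\dots,q,s'$ contributes a multiple of $q-p$, where $p\Rightarrow q$. So (3.2) expresses $w(M)-w^Tx$ as a nonnegative integral combination of $O(m)$ differences to which Lemma 2.4 applies. Each $p_P$ occurs in them with total multiplicity $|c_P|$. Adding their certificates gives a $\|c\|_1$-bounded minimum-cost stable cover in $O(m^2)$ operations. ∎

**Proof of Theorem 1.6.** By Lemma 3.3, we may assume that $G$ is not bipartite, so $\kappa=2$.

Suppose that the representation $H$ is bipartite, with sides $A$ and $B$. Define weights $w'$ on $G'$ by putting $w(uv)$ on one copy of each edge $uv$ and $0$ on the other. If $uv\in E(H)$ with $u\in A$ and $v\in B$, the copy chosen is $\bar u\hat v$. Then $\|w'\|_1=\|w\|_1$, and $(w')^Tx'$ folds to $w^Tx$. Apply Lemma 3.3 to $G'$ and $w'$, obtaining a stable matching $M'$ and a certificate of $w'(M')-(w')^Tx'$.

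The average of $M'$ lies in $FSM(G,\prec)$. By Theorem 1.2(iii), $M'$ therefore lies in the double cover of $H$, which consists of two disjoint copies of $H$. Hence
$$M=\{uv:\ u\in A,\ v\in B,\ \bar u\hat v\in M'\}$$
is a stable matching of $H$, and so of $G$, with $w(M)=w'(M')$. Folding gives a certificate of $w(M)-w^Tx$. By weak duality, $M$ and this stable cover are both optimal. By (2.8), the entries are $O(m\|w\|_1)$ in case (i) and at most $4\|w\|_1$ in case (ii).

For an arbitrary system, put $w(uv)$ on both copies of $uv$, so that $\|w'\|_1=2\|w\|_1$, and apply Lemma 3.3 again. The average $x^*$ of $M'$ is a half-integral point of $FSM(G,\prec)$ with $w^Tx^*=w'(M')/2$. Folding gives a certificate of $w'(M')-2w^Tx$. Half of it is a half-integral feasible solution of $\mathbb D(G,\prec,w)$ with cost at most $w^Tx^*$. So both solutions are optimal, and the entries obey the same bounds as before. ∎
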